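# Destination-Based Fast Rerouting with Private Randomness: Linearly Many Failures Cost Load Θ(log³ n) in the Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Failover rules that match only the destination address are the easiest to deploy. Bankhamer, Elsässer and Schmid showed that such rules, drawn independently at the nodes of a complete network, keep the all-to-one load at $O(\log n\log\log n)$ under $\Theta(n/\log n)$ link failures. To survive linearly many failures, their protocols also read the hop counter.

We show that this limitation is inherent. Fix $0<\alpha<1$ and let an oblivious adversary fail $\alpha n$ links. The smallest load that independently drawn destination-based rules can guarantee with high probability is then $\Theta(\log^3 n)$. The best previous lower bound was $\Omega(\log n/\log\log n)$. Moreover, such rules can guarantee load $O(\log n\log\log n)$ only up to $O(n(\log\log n)^3/\log n)$ failures.

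## I. Introduction

A router that loses a link can react at once if a backup port is already installed. The backup must be chosen without knowing which other links have failed, and poor choices create forwarding loops or pile flows onto a few links.

Bankhamer, Elsässer and Schmid [1] showed that randomization reduces this congestion to a polylogarithmic level. Two of their protocols need no coordination between nodes. *Intervals* matches only the destination and has load $O(\log n\log\log n)$, but tolerates only $\Theta(n/\log n)$ failures. *3-Permutations* tolerates $\alpha n$ failures for any constant $\alpha<1$ at load $O(\log^2 n\log\log n)$, but uses the hop counter to escape from loops.

This paper asks whether one protocol can combine the simple rules of the first with the resilience of the second. It can, but only at load $\Theta(\log^3 n)$, which exceeds the load of both.

### A. Model in a Nutshell

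The network is a complete graph on $n$ sources and a destination $d$, and every source sends one flow to $d$. Each node draws its forwarding table at random, independently of the others. A rule sees only the destination and the state of the node's own links. The adversary knows the protocol and $d$, but not the tables. As in [1], *with high probability* (w.h.p.) means with probability $1-n^{-\Omega(1)}$.

### B. The Known Lower Bounds

Borokhovich and Schmid [2] proved that $\varphi$ failures force load $\varphi$ on deterministic destination-based rules. For independently drawn rules, the follow-up [3] to [1] shows that $O(n/\log n)$ failures force load $\Omega(\log n/\log\log n)$ w.h.p. We know of no stronger bound for larger failure budgets. This bound leaves open whether the hop counter in 3-Permutations is needed at all.

### C. Our Results

Fix any $c>0$. Suppose that, for every set of at most $\alpha n$ failures, a protocol of the above kind delivers all flows at load at most $L$ with probability at least $1-n^{-c}$. If $\alpha\ge C(\log\log n)^3/\log n$ for a suitable $C=C(c)$, then Theorem 1 gives

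$$L=\Omega\!\left(\frac{\alpha^2\log^3 n}{\log^4(2/\alpha)}\right).$$

For $\alpha$ bounded away from $1$, Theorem 2 shows that a variant of Intervals achieves

$$L=O\!\left(\log n+\frac{\alpha^2\log^3 n}{\log^2(2/\alpha)}\right).$$

This has three consequences for independently drawn rules.

1. For every constant $\alpha\in(0,1)$, the optimal destination-based load is $\Theta(\log^3 n)$.
2. The guarantee of 3-Permutations is unattainable for destination-based rules.
3. At its load, the resilience of Intervals is optimal up to a factor $O((\log\log n)^3)$.

The lower bound concerns guarantees that hold w.h.p., which is the form of all theorems in [1]. It shows that a lost flow or an overload has probability above $n^{-c}$. We do not claim that this probability is constant.

### D. Further Related Work

Richer rules allow lower loads. Rules that also match the source are studied in [2], [4]. The Shared-Permutations protocol of [1] reaches load $O(\sqrt{\log n})$ with shared randomness and a modifiable hop counter. Our lower bound does not apply to these models. It is also observed in [1] that Intervals withstands linearly many failures if they are spread evenly over its intervals, so the adversary has to tailor the failures to the protocol.

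Our proof borrows several tools. Lemma 1 adapts the tree-graph inequalities of Aizenman and Newman [5]. Capacities and last-exit decompositions are standard for random walks [6]. Lemma 5 combines a theorem of Chvátal and Szemerédi [7] with the sampling argument for supersaturation [8]. Lemma 7 uses Khas'minskii's moment argument [9], and Lemma 9 uses the stack representation of walks familiar from Wilson's algorithm [10]. Our distinction between balls and jumps is a multi-step version of the distinction between predictable and unpredictable edges in [3].

## II. Model

The network is the complete graph on $V\cup\{d\}$, where $|V|=n$. Following [1], edges at $d$ are *destination edges* and all others are *inner edges*. A node is *bad* if its destination edge has failed, and *good* otherwise.

The table of a node maps each set of failed incident edges to an intact incident edge, or to the decision to drop the packet. A *protocol* draws the tables of different nodes independently, from arbitrary distributions that may depend on $d$ and on the failure budget. This covers the model of [3].

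The *load* of a node in $V$ is the number of flows that visit it, including its own. All these flows leave on the same edge, so node and edge loads are interchangeable for our purposes.

**Definition 1 (Safe Protocols).** A protocol is *$(\alpha,L,\delta)$-safe* if the following holds for every fixed set of at most $\alpha n$ failed edges. With probability at least $1-\delta$, all flows reach $d$ and every node in $V$ has load at most $L$.

## III. Forcing High Load with Destination Edges Alone

**Theorem 1.** *There are absolute constants $c_1,k_0>0$ with the following property. Let $k_0\le k\le\ln^2 n$ and $(\ln^3 k)/k\le\alpha<1$. Then every $(\alpha,L,e^{-k})$-safe protocol satisfies*

$$L\ \ge\ c_1\,\frac{\alpha^2k^3}{\ln^4(16/\alpha)}.$$

*This holds even if only destination edges can fail.*

The bound in Section I-C is the case $k=c\ln n$. At $\alpha=(\ln^3k)/k$ it already gives $L=\Omega(\log n\,(\log\log n)^2)$. Since a larger budget only helps the adversary, this proves the third consequence listed there.

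The intuition behind the exponent is as follows. If loops have probability at most $e^{-k}$, flows cannot spread over the network quickly. The adversary can therefore confine them to bad nodes for about $k$ random steps. Seen backwards from a node, they resemble a critical branching process of depth $k$. Such a process reaches size $k^3$ with probability $e^{-O(k)}$.

The proof must make this work for arbitrary distributions, which may be sparse, almost deterministic, or far from balanced.

### A. Notation and Conventions

Let $P$ be a nonnegative matrix on $V$ with row sums at most $1$. It defines a random partial map $f$. Independently for each $v$, we set $f(v)=u$ with probability $P(v,u)$, and leave $f(v)$ undefined otherwise. The *random walk* moves according to $P$ and dies with the missing probability. Until a node is repeated, the orbit $v,f(v),f(f(v)),\dots$ is distributed as the random walk from $v$.

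A *walk* $\gamma=(\gamma_0,\dots,\gamma_t)$ has $t\ge0$ steps and *weight* $p(\gamma)=\prod_{i<t}P(\gamma_i,\gamma_{i+1})$. The weight of a family of walks is the sum of their weights. A *path* is a walk without repeated nodes. For $B\subseteq V$, a *$B$-walk* is a walk all of whose steps start in $B$.

Let $f_B$ be the restriction of $f$ to $B$, and let $P_B$ be $P$ with the rows outside $B$ set to zero. Let $Z_B(w)$ be the number of nodes whose $f_B$-orbit contains $w$. Put

$$G_B=\sum_{t\ge0}P_B^t,\qquad h_B(u)=\sum_vG_B(v,u),\qquad \chi_B=\max_uh_B(u).$$

Thus $h_B(u)$ is the weight of all $B$-walks that end in $u$. We drop the index when $B=V$.

Expanding $\Delta_B=\det(\mathrm{Id}-P_B)$ over families of disjoint cycles gives the inclusion–exclusion formula for the probability that $f_B$ has no cycle. If $G_B$ is finite, Cramer's rule and the series of the logarithm yield

$$G_B(u,u)=\frac{\Delta_{B\setminus\{u\}}}{\Delta_B},\qquad \sum_{t\ge1}\frac{\operatorname{tr}P_B^t}{t}=-\ln\Delta_B.\tag{1}$$

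The next lemma is used for both theorems. Its proof is in the Appendix.

**Lemma 1.** *Let $\mu_j=\max_wE[Z_B(w)^j]$.*

*(a) For $j\ge1$ we have $\mu_j\le(2j-3)!!\,\chi_B^{2j-1}$. Consequently, $\Pr[Z_B(w)\ge z]\le2\exp(-z/(4\chi_B^2))$.*

*(b) For $r\ge2$ we have $\mu_r\le\sum_{r/3\le a\le2r/3}\binom ra\mu_a\,\mu_{r-a+1}$.*

### B. Analysis

Fix an $(\alpha,L,\delta)$-safe protocol with $\delta=e^{-k}$. We may assume that $L$ is an integer with $1\le L\le k^3$. Set

$$T=k^5,\quad \theta=e^{-\ln^2k},\quad \beta=\frac\alpha4,\quad \Lambda=\ln\frac{16}\alpha,\quad R=\frac{10^{-6}\alpha k}{\Lambda},\quad J=\lceil\log_2\ln k\rceil .$$

All implicit constants in this section are absolute, and $k$ is sufficiently large. Our assumptions give $\beta\ge1/k$, $\Lambda\le\ln k$, $R=\Omega(\ln^2k)$ and $k^{O(1)}/\theta=o(\alpha n)$. A quantity is *negligible* if it is at most $k^{-\omega(1)}$.

Let $P_0(v,u)$ be the probability that $v$ forwards to $u$ when $(v,d)$ is its only failed edge. Dropping the packet counts as forwarding to $v$ itself. We work with

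$$P=(1-1/T)P_0,$$

so that every row of $G$ sums to $T$.

Call $B$ *admissible* if $|B|\le\alpha n$. Suppose that exactly the destination edges of $B$ fail. Then $f_B$ arises from the forwarding choices of the bad nodes by deleting each choice with probability $1/T$. Deletions create no cycle and enlarge no tree. Hence every admissible $B$ satisfies

$$\Pr\big[f_B\text{ has a cycle, or }Z_B(w)>L\text{ for some }w\big]\le\delta.\tag{2}$$

This is the only property of the protocol that we use.

We first bound the moments of $Z_B(w)$ from above. We then determine which walks the adversary can cover with bad nodes, and find an admissible set that covers many walks into one node $w$. Finally, we assemble these walks into large trees, which bounds a moment of $Z_B(w)$ from below.

*a) Measuring Trees:* The *ball* of a node $y$ is $A(y)=\{y':G(y,y')\ge\theta\}$. It contains $y$ and has at most $T/\theta$ nodes. A walk *jumps* if it visits some node $y$ and later a node outside $A(y)$. The following two lemmas are proved in the Appendix.

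**Lemma 2.** *If $B$ is admissible, then $\chi_B\le2L$, and $E[Z_B(w)^j]\le2L^j$ for all $w$ and all integers $1\le j\le k/5$.*

**Lemma 3.** *For all nodes $z$ and $u$:*

*(a) $h(u)\le k^{11}$.*

*(b) The jumping walks from $z$ to $u$ have weight at most $k^{16}\theta$.*

*(c) $G(u,u)-1$ is negligible.*

*b) Covering Walks:* For $u\in S$, let $\operatorname{esc}_S(u)$ be the probability that the random walk from $u$ never returns to $S$. The *capacity* of $S$ is $\operatorname{cap}(S)=\sum_{u\in S}\operatorname{esc}_S(u)$. Escape probabilities lie in $[1/T,1]$ and do not increase when $S$ grows. Therefore

$$|S|/T\le\operatorname{cap}(S)\le|S|,\qquad \operatorname{cap}(S\cup S')\le\operatorname{cap}(S)+\operatorname{cap}(S').\tag{3}$$

From now on, $F$ denotes a set of at most $\beta n$ nodes.

**Definition 2 (Cheap Walks).** A walk is *$(F,s)$-cheap* if it has at most $sT$ steps and its nodes lie in the union of $F$, a set of capacity at most $sR$, and at most $sJ$ balls.

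Subwalks of an $(F,s)$-cheap walk are $(F,s)$-cheap. By (3), the parameters $s$ add up under concatenation. The adversary covers cheap walks by simulating the protocol with its own random bits.

**Lemma 4.** *For every $F$ there is a random admissible set $\mathbf B$ with the following property. Each fixed $(F,s)$-cheap walk with $1\le s\le k^2$ lies in $\mathbf B$ with probability at least $e^{-9s\Lambda R}$.*

*Proof.* Draw a copy $f'$ of $f$, and consider the connected components of the graph with edges $\{v,f'(v)\}$. Independently mark each component with probability $\alpha/16=e^{-\Lambda}$, and each ball $A(y)$ with probability $\alpha\theta/(16T)$. Let $\mathbf B$ be the union of $F$ and all marked sets. If this union is not admissible, let $\mathbf B=\emptyset$.

Fix a cheap walk, together with its balls and its set $S$ of capacity at most $sR$. Every component that meets $S$ contains a node $u\in S$ whose orbit either repeats a node or ends without returning to $S$. A repetition has probability at most $\sum_zG(u,z)(G(z,z)-1)$. By Lemma 3(c), this is below $1/T\le\operatorname{esc}_S(u)$. So at most $2sR$ components meet $S$ in expectation.

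A node lies in the component of $u$ exactly if its orbit meets the orbit of $u$. Splitting at the first meeting point shows that this component has expected size at most $\sum_zG(u,z)h(z)\le k^{16}$. Also, $|S|\le k^{O(1)}$ by (3). By Markov's inequality, with probability at least $1/2$, at most $8sR$ components meet $S$ and their total size is at most $\beta n$.

Condition on such an $f'$, and on these components and the walk's balls being marked. The balls have at most $sJT/\theta\le\beta n$ nodes in total. All other marked sets have expected total size at most $\alpha n/8$, and hence size at most $\beta n$ with probability at least $1/2$. In that case the union is admissible and contains the walk. Altogether this has probability at least

$$\frac14\,e^{-8s\Lambda R}\left(\frac{\alpha\theta}{16T}\right)^{sJ}\ge e^{-9s\Lambda R},$$

because $\Lambda R\ge10^{-6}\ln^3k$ and $J\ln^2k=o(\ln^3k)$. ∎

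Let $N_F(w)$ be the set of nodes $z\ne w$ such that the $(F,13)$-cheap walks from $z$ to $w$ have weight at least $\theta/n$. These sets grow with $F$. Since loops are unlikely, they cannot all be large.

**Lemma 5.** *Every nonempty $U\subseteq V$ contains a node $w$ with $|N_F(w)\cap U|<\beta n$.*

*Proof.* Suppose not. Draw $m=\lceil k^2\rceil$ independent uniform nodes $u_1,\dots,u_m$ from $U$, and put an arc $a\to b$ whenever $u_a\in N_F(u_b)$. Given $u_b$, the in-degree of $b$ is binomial with mean at least $\beta(m-1)\ge k-1$. By Chernoff bounds, all in-degrees are at least $\beta m/2$ with probability at least $1/2$.

Chvátal and Szemerédi [7] proved that a simple digraph with $m$ vertices and minimum out-degree $r\ge1$ has a directed cycle of length at most $m/r+2500$. After reversing the arcs, this gives a cycle of length at most $\ell_0=2508/\alpha\le k/2$.

Let $t_\ell$ be the number of tuples $(z_1,\dots,z_\ell)\in U^\ell$ with $z_a\in N_F(z_{a+1})$ for all $a$ modulo $\ell$. A union bound gives $\frac12\le\sum_{2\le\ell\le\ell_0}m^\ell t_\ell/|U|^\ell$. Since $|U|\ge n/k$, some $\ell\le\ell_0$ has $t_\ell\ge(n/k^5)^\ell$.

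Concatenate cheap walks along these tuples. Each resulting closed walk is $(F,13\ell)$-cheap and arises at most $(13T)^\ell$ times. The distinct closed walks therefore have weight at least $(\theta/k^{11})^\ell=e^{-o(k)}$, where we use $\ell_0\ln^2k=o(k)$.

By Lemma 4, each of them lies in $\mathbf B$ with probability at least $e^{-117\ell_0\Lambda R}\ge e^{-0.3k}$. So some admissible $B$ satisfies

$$\sum_{1\le t\le13\ell T}\operatorname{tr}P_B^t\ge e^{-0.3k-o(k)}.$$

By (1) and (2), the left side is at most $26\ell Te^{-k}$. This is a contradiction. ∎

*c) Finding a Trap:* We cut walks into pieces of prescribed capacity, separated by jumps. Let $R_i=2^{-i}R$, and note that $R_J=\Omega(\ln k)$. For a walk $\gamma$, put $a_0=0$. For $i=0,\dots,J$, define:

- $b_i$, the first time $t\ge a_i$ with $\operatorname{cap}(\{\gamma_{a_i},\dots,\gamma_t\})\ge R_i$;
- $a_{i+1}$, the first time $t>b_i$ with $\gamma_t\notin A(\gamma_{b_i})$.

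*Piece $i$* is the subwalk from time $a_i$ to time $b_i$. The walk is *complete* if $a_{J+1}$ exists. All these times are stopping times. Every initial part of piece $i$ has capacity at most $R_i+1$, and the nodes between two consecutive pieces lie in one ball.

**Lemma 6.** *Let $\varepsilon=(\alpha/16)^5$. There are a set $U\subseteq V$, sets $F_w$ of at most $\beta n$ nodes, and a family $\Gamma$ of complete walks in $U$ with at most $2L$ steps, such that:*

*(a) No walk in $\Gamma$ is a prefix of another, and $p(\Gamma)\ge\varepsilon n$.*

*(b) If $\gamma\in\Gamma$ ends in $w$, then $\gamma$ is $(F_w,6)$-cheap and $|N_{F_w}(w)\cap U|<3\beta n$.*

*Proof.* We first find one suitable start node outside any given $F$.

Put $U_0(F)=V$ and

$$U_{i+1}(F)=\{w\in U_i(F):|N_F(w)\cap U_i(F)|\ge2\beta n\}.$$

By induction, each $U_i(F)$ grows with $F$. If $U_{i+1}(F)$ is nonempty, then Lemma 5 applied to it shows that $|U_i(F)\setminus U_{i+1}(F)|>\beta n$. Hence $U_q(F)=\emptyset$ for $q=\lceil1/\beta\rceil\le5/\alpha$. The *level* of $w$ is the largest $i$ with $w\in U_i(F)$.

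A *round* of the random walk lasts until the first time $t\ge a_{J+1}$ at which the walk is outside $F$. Every prefix of a round is covered by $F$, by $J+1$ balls, and by its pieces together with its last node. The pieces and the last node have capacity at most $2R+J+2\le3R$. So every prefix with at most $L$ steps is $(F,3)$-cheap.

For admissible $B$, the random walk from a given node makes $L$ steps inside $B$ with probability at most $\delta$. Indeed, it would have to repeat a node or visit $L+1$ distinct nodes, and (2) covers both cases. By Lemma 4, the $(F,3)$-cheap walks with $L$ steps from that node thus have weight at most $\delta e^{27\Lambda R}\le k^{-2}$. The walk dies within $L$ steps with probability at most $L/T\le k^{-2}$. So a round ends within $L$ steps with probability at least $1-2k^{-2}$.

Start outside $F$ and run $q+1$ consecutive rounds. With probability at least $1/2$, each ends within $L$ steps. There are only $q$ levels, so the minimum levels of the rounds cannot be strictly increasing. Average over the $q$ consecutive pairs of rounds and the $q$ levels, and apply the strong Markov property. This yields a node $v\notin F$ and a level $i$ such that the following event has probability at least $1/(2q^2)$:

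> The first two rounds from $v$ end within $L$ steps each, both stay in $U_i(F)$, and the second visits level $i$.

Stop the walks in this event at the first visit to level $i$ in the second round. The stopped walks form a prefix-free family of weight at least $1/(2q^2)$. They are complete and $(F,6)$-cheap, and they lie in $U_i(F)$. Each ends in a node $w$ with $|N_F(w)\cap U_i(F)|<2\beta n$.

We now repeat this construction. Let $F^0=\emptyset$. For $t=0,\dots,\lfloor\beta n\rfloor$, apply it to $F^t$ to obtain a node $v_t$, a level $i_t$ and a family $\Gamma^t$, and put $F^{t+1}=F^t\cup\{v_t\}$. The pair

$$\Big(i_t,\ \big\lfloor|U_{i_t}(F^t)|/(\beta n)\big\rfloor\Big)$$

takes at most $q(q+1)$ values. It is therefore constant on a set $\mathcal T$ of at least $\beta n/(q(q+1))$ indices. Let $i$ be the common level, and put

$$U=U_i(F^{\max\mathcal T}),\qquad \Gamma=\bigcup_{t\in\mathcal T}\Gamma^t.$$

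The start nodes $v_t$ are distinct, so $\Gamma$ is prefix-free and $p(\Gamma)\ge\beta n/(2q^3(q+1))\ge\varepsilon n$. This is (a).

For $t\in\mathcal T$, the set $U_i(F^t)$ is contained in $U$ and misses fewer than $\beta n$ of its nodes. For an end node $w$, let $F_w=F^t$, where $t\in\mathcal T$ is the largest index such that a walk of $\Gamma^t$ ends in $w$. Since the sets $F^t$ are nested, (b) follows. ∎

*d) Selecting Rich Nodes:* The walks in $\Gamma$ have weight at least $\varepsilon n$ and share only $n$ nodes. So they mostly visit nodes at which many walks arrive. We need this for all pieces simultaneously. Put

$$H_0=\frac R{36\Lambda},\qquad H_i=\frac{\varepsilon R_i}{2^{i+3}}\quad(1\le i\le J),\qquad H_{J+1}=\frac\varepsilon2 .$$

**Lemma 7.** *There are sets $Q_0,\dots,Q_{J+1}\subseteq U$ with $Q_{J+1}\neq\emptyset$ and, for each $u\in Q_i$, a family $\mathcal W_i(u)$ of walks in $U$ that end in $u$, such that $p(\mathcal W_i(u))\ge H_i$ and:*

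*(a) The walks in $\mathcal W_0(u)$ are $(\emptyset,2)$-cheap.*

*(b) For $1\le i\le J$, the walks in $\mathcal W_i(u)$ are prefixes of walks in $\Gamma$, cut within piece $i$. Moreover, $\mathcal W_{J+1}(u)\subseteq\Gamma$.*

*(c) For $i\ge1$, the core of each $\gamma\in\mathcal W_i(u)$ has capacity at least $R_{i-1}/2$. Here the core is the set of nodes of piece $i-1$ that lie in $Q_{i-1}$.*

*Proof.* Throughout, $Q_i$ is the set of $u\in U$ with $p(\mathcal W_i(u))\ge H_i$. Let $m_i(\gamma)$ be the number of times in piece $i$ at which $\gamma$ is outside $Q_i$. Since $\Gamma$ is prefix-free, its walks with a given prefix $\eta$ have weight at most $p(\eta)$.

Let $\mathcal W_0(u)$ consist of all $(\emptyset,2)$-cheap walks in $U$ that end in $u$. Put $j=\lceil\log_2(4/\varepsilon)\rceil\le9\Lambda\le R/2$. Choose $j$ of the times counted by $m_0(\gamma)$. They cut a prefix of $\gamma$ into $j$ walks, each lying in some $\mathcal W_0(u)$ with $u\notin Q_0$. Sum over these walks from the first to the last, and then over the final node. This gives

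$$\sum_{\gamma\in\Gamma}p(\gamma)\binom{m_0(\gamma)}j\le nH_0^j .$$

The walks with $m_0(\gamma)\ge R/2$ thus have weight at most $n(2jH_0/R)^j\le2^{-j}n\le\varepsilon n/4$. Discard them.

For $i=1,\dots,J$ in turn, let $\mathcal W_i(u)$ be the set of prefixes of remaining walks that are cut within piece $i$ and end in $u$. Summing over the remaining walks,

$$\sum_\gamma p(\gamma)m_i(\gamma)\le\sum_{u\in U\setminus Q_i}p(\mathcal W_i(u))\le nH_i .$$

Discard those with $m_i(\gamma)\ge R_i/2$. They have weight at most $2^{-i-2}\varepsilon n$.

Weight at least $\varepsilon n/2$ survives all steps. Let $\mathcal W_{J+1}(u)$ be the set of survivors that end in $u$. Then $Q_{J+1}\ne\emptyset$ by averaging. Finally, (3) shows that each core has capacity at least $R_{i-1}-m_{i-1}(\gamma)\ge R_{i-1}/2$. ∎

*e) From Walks to Load:* Fix $w\in Q_{J+1}$, and put

$$F=F_w,\qquad B=\{w\}\cup(N_F(w)\cap U).$$

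By Lemma 6(b), $B$ is admissible. We grow a tree into $w$ in generations $i=J+1,J,\dots,0$, each attached to the cores of the preceding one. The generation sizes and capacity targets are

$$x_0=\lfloor k/20\rfloor,\qquad x_i=\lceil2^{-i}x_0/\Lambda\rceil\quad(i\ge1),$$

$$\kappa_{J+1}=\tfrac12,\qquad \kappa_i=x_{i+1}R_i/4\quad(i\le J).$$

Start with $S_{J+1}=\{w\}$, which has capacity $1/G(w,w)\ge\kappa_{J+1}$. Given $S_i\subseteq Q_i$, generation $i$ draws $x_i$ independent walks. A walk $\gamma\in\mathcal W_i(u)$ with $u\in S_i$ is drawn with probability proportional to $p(\gamma)\operatorname{esc}_{S_i}(u)$. The generation *succeeds* if:

- **(G1)** All its walks are paths in $B$.
- **(G2)** For $i\ge1$, none of them visits $S_i$ up to the end of its piece $i-1$.
- **(G3)** For $i\ge1$, the union $S_{i-1}$ of their cores has capacity at least $\kappa_{i-1}$.

The experiment stops at the first failure. Whenever generation $i$ takes place, a draw therefore yields $\gamma$ with probability at most

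$$\frac{p(\gamma)\operatorname{esc}_{S_i}(u)}{H_i\kappa_i}\le k^{O(1)}p(\gamma).\tag{4}$$

**Lemma 8.** *All generations succeed with probability at least $1/2$.*

*Proof.* There are at most $k$ draws, and all cores and all sets $S_i$ have size $k^{O(1)}$. We show that each kind of failure has negligible probability.

*Repeated nodes.* The walks that repeat a node and end in $S_i$ have weight at most

$$\sum_{u\in S_i}\sum_zh(z)\,(G(z,z)-1)\,G(z,u).$$

This is negligible by Lemma 3, and (4) applies.

*Condition (G2).* Fix $i\ge1$ and any node $z$. If a drawn walk visits $z$ by time $b_{i-1}$, then its remainder includes the times $b_{i-1}$ and $a_i$, and hence jumps. By (4) and Lemma 3, this has probability at most $k^{O(1)}h(z)|S_i|k^{16}\theta$. This is bounded by a negligible quantity $\zeta$ that does not depend on $z$. Summing over $z\in S_i$ settles (G2).

*Condition (G3).* The cores $C_1,\dots,C_{x_i}$ are independent, and each contains any fixed node with probability at most $\zeta$. Hence

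$$Y=\sum_{a\ne b}\ \sum_{u\in C_a,\,z\in C_b}G(u,z)$$

has expectation at most $x_i^2(2L+1)T\zeta$, which is negligible. Suppose that $Y<1$. Since $G(u,u)\ge1$, the cores are then disjoint. A union bound over visits to other cores gives

$$\operatorname{cap}(S_{i-1})\ge\sum_a\operatorname{cap}(C_a)-Y\ge x_iR_{i-1}/2-1\ge\kappa_{i-1}.$$

*Containment in $B$.* All walks lie in $U$. Suppose that a walk $\gamma^i$ of generation $i$ visits a node $z\notin N_F(w)\cup\{w\}$. For each $j>i$, choose a walk $\gamma^j$ of generation $j$ whose core contains the end node of $\gamma^{j-1}$. Split each walk into a head and a tail. The tail of $\gamma^i$ starts at $z$. For $j>i$, the tail of $\gamma^j$ starts in piece $j-1$, at the end node of $\gamma^{j-1}$.

The tails form a walk from $z$ to $w$. It is $(F,13)$-cheap, for the following reasons:

- If $i\le J$, the first tail is $(\emptyset,3)$-cheap.
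- For $i<j\le J$, the tail of $\gamma^j$ is covered by one ball and its pieces $j-1$ and $j$. These pieces have total capacity at most $3R+2J$, so these tails together are $(\emptyset,4)$-cheap.
- The last tail is $(F,6)$-cheap.

We take a union bound over such chains. There are $k^{O(J)}$ choices of the draws involved. By (4), given draws yield given walks with probability at most $k^{O(J)}\prod_jp(\gamma^j)$. Summing over the heads costs a factor of at most $k^{11}$ each. Every cheap walk from $z$ to $w$ splits into tails in $k^{O(J)}$ ways, and these walks have weight less than $\theta/n$.

So $z$ is visited with probability at most $k^{O(J)}\theta/n$. The sum over all $z$ is negligible, because $J=O(\ln\ln k)$. ∎

Let $X=\sum_ix_i$, and note that $x_0\le X\le k/5$.

**Lemma 9.** $\displaystyle E[Z_B(w)^X]\ge\frac12\prod_{i=0}^{J+1}(H_i\kappa_i)^{x_i}.$

*Proof.* In a successful run, cut every walk of generation $i$ at its first visit to $S_i$. Let $\Sigma$ be the set of sequences of $X$ cut walks that arise in this way. For $\sigma\in\Sigma$, let $p(\sigma)$ be the product of their weights. By (G2), the cut walks of generation $i\ge1$ still contain their pieces $i-1$, so they determine $S_{i-1}$.

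Decomposing by the last visit to $S_i$ gives $\sum_{u\in S_i}G(z,u)\operatorname{esc}_{S_i}(u)=1$ for $z\in S_i$. So by (4), a draw yields a given cut walk $\eta$ with probability at most $p(\eta)/(H_i\kappa_i)$. Lemma 8 now implies

$$\sum_{\sigma\in\Sigma}p(\sigma)\ge\frac12\prod_i(H_i\kappa_i)^{x_i}.\tag{5}$$

Give every node an infinite stack of independent instructions distributed according to $P$, and let $f$ consist of the top instructions. Fix a tuple of $X$ start nodes and release walkers from them one after another. Each step uses the first unused instruction at the current node.

For $\sigma\in\Sigma$ with these start nodes, the walkers trace $\sigma$ with probability $p(\sigma)$. These events are disjoint. To see this, consider the first walker on which two sequences differ. Both of its walks stop at the first visit to the same set $S_i$, so neither is a prefix of the other.

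If the walkers trace $\sigma$, then the $f_B$-orbit of every visited node contains $w$. We prove this by induction over the walkers. Each walker follows a path in $B$ that ends in $w$ or in a node visited by an earlier walker. At a node not visited earlier, it uses the top instruction. So $f_B$ leads along its path until it meets $w$ or a node visited earlier.

Summing over all tuples of start nodes gives $\sum_\sigma p(\sigma)\le E[Z_B(w)^X]$. Together with (5), this proves the lemma. ∎

*Proof of Theorem 1.* Let $M=kR^2/\Lambda^2$. Since $\varepsilon=e^{-5\Lambda}$, our parameters satisfy

$$H_0\kappa_0=\Omega(M),\qquad H_i\kappa_i\ge Me^{-O(i+\Lambda)}\ \ (1\le i\le J),\qquad H_{J+1}\kappa_{J+1}\ge Mk^{-O(1)}.$$

For $i\ge1$ we have $x_i=O(2^{-i}k/\Lambda)$. Hence $\sum_{i=1}^Jx_i(i+\Lambda)=O(k)$ and $x_{J+1}\ln k=O(k)$. Lemmas 2 and 9 give

$$2L^X\ge E[Z_B(w)^X]\ge M^Xe^{-O(k)}.$$

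As $X=\Omega(k)$, we conclude that $L=\Omega(M)=\Omega(\alpha^2k^3/\Lambda^4)$. ∎

## IV. Matching the Bound by Skipping Intervals

The Intervals protocol of [1] arranges groups of nodes in a ring and sends rerouted packets to the next group. With linearly many failures, a node may lose all its links to that group. Our variant, *Skip-Intervals*, lets it try the following groups as well.

Split $V$ into intervals $I_0,\dots,I_{m-1}$ of size $s=\lfloor n/m\rfloor$ or $s+1$, with indices taken modulo $m$. A node $v\in I_i$ draws one independent uniform *candidate* from each of $I_{i+1},\dots,I_{i+m-1}$.

> **Input:** a packet for $d$ at a node $v\in I_i$
> 1. If $(v,d)$ is intact, send the packet to $d$ and stop.
> 2. For $j=1,\dots,m-1$: if the edge to the candidate in $I_{i+j}$ is intact, send the packet there and stop.
> 3. Drop the packet.

*Fig. 1. The Skip-Intervals protocol.*

**Theorem 2.** *Fix $\alpha_0<1$ and $c>0$, and let $n$ be sufficiently large. Let $1/\ln n\le\alpha\le\alpha_0$ and $m=\lceil2(c+2)\ln n/\ln(1/\alpha)\rceil+1$. Then Skip-Intervals is $(\alpha,L,n^{-c})$-safe for some*

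$$L=O\big((1+\alpha m)^2\log n\big)=O\!\left(\log n+\frac{\alpha^2\log^3n}{\log^2(1/\alpha)}\right).$$

*With the same probability, no packet takes more than $m=O(\log n)$ hops.*

Smaller budgets are covered by the case $\alpha=1/\ln n$. Each node stores $O(\log^2n)$ bits per destination. The load remains $O(\log n)$ up to $n\log\log n/\log n$ failures, which improves both parameters of the Intervals guarantee by a factor $\log\log n$.

### A. Analysis

Fix the failures, and let $B$ be the set of bad nodes. Since $m\to\infty$ and $\alpha\le\alpha_0$, we have

$$(\alpha n+m^2)/s=(1+o(1))\,\alpha(m-1)\le\sqrt\alpha\,(m-1).\tag{6}$$

*a) Delivery:* We first show that packets leave the ring before completing a lap.

**Lemma 10.** *A fixed packet reaches $d$ within $m$ hops with probability at least $1-n^{-c-2}$.*

*Proof.* Let the packet start at a bad node in $I_i$. In trial $j=1,\dots,m-1$, its current holder examines its candidate in $I_{i+j}$, which has not been revealed before. The trial *fails* if this candidate is unreachable or bad. The first trial that does not fail leads to delivery.

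Let $p_j$ be the conditional probability that trial $j$ fails. Then $sp_j$ is at most the number of bad nodes in $I_{i+j}$ plus the number of failed edges from the holder to $I_{i+j}$. Over all trials, each failed edge is counted at most once, except that edges between two holders may be counted twice. There are at most $m^2$ such edges. So $\sum_jp_j\le\sqrt\alpha\,(m-1)$ by (6).

The product $\prod_j\mathbf 1[\text{trial }j\text{ fails}]/p_j$, taken to be zero once a trial does not fail, has expectation at most $1$. If all trials fail, it is at least $\alpha^{-(m-1)/2}\ge n^{c+2}$ by the inequality of arithmetic and geometric means. The claim follows from Markov's inequality. ∎

*b) Load:* Let $P(v,u)$ now be the probability that $v$ forwards to $u$ under the given failures. The load of $w$ is then $Z_B(w)$.

**Lemma 11.** $\chi_B\le8(1+2\alpha m)$.

*Proof.* Let $e_v$ be the probability that the first candidate of $v$ is unreachable. Then $P_B\le P'+P''$ entrywise, for the following matrices. We put $P'(v,u)=1/|I_{i+1}|$ for $v\in B\cap I_i$ and $u\in I_{i+1}$, and $P'(v,u)=0$ otherwise. We put $P''(v,u)=e_v/s$. Since $\sum_ve_v\le2\alpha n/s\le3m$, the column sums of $P''$ are at most $3m/s$.

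Let $\rho_i=|B\cap I_i|/|I_i|$. By (6), we have $\sum_i\rho_i\le2\alpha m$ and $\prod_i\rho_i\le\alpha^{m/2}\le1/2$. For $u\in I_i$, column $u$ of $\sum_tP'^t$ has sum

$$\sum_{t\ge0}\frac{|I_{i-t}|}{|I_i|}\prod_{r=1}^t\rho_{i-r}\ \le\ 4(1+2\alpha m)=:\chi' .$$

Here we used that the size ratios are at most $2$, that the first $m$ products sum to at most $1+\sum_i\rho_i$, and that each further lap at least halves them.

Splitting walks at their $P''$-steps gives $\chi_B\le\chi'\sum_{r\ge0}(3m\chi'/s)^r\le2\chi'$. ∎

*Proof of Theorem 2.* Let $L=256(c+2)(1+2\alpha m)^2\ln n$. By Lemmas 1(a) and 11, a fixed node has load above $L$ with probability at most $2n^{-c-2}$. Together with Lemma 10, a union bound over all nodes and flows gives a total error probability of at most $3n^{-c-1}\le n^{-c}$. ∎

## V. Conclusion and Future Work

For independently drawn destination-based rules in the clique, the best load that can be guaranteed w.h.p. against linearly many failures is $\Theta(\log^3n)$. The ring of intervals introduced in [1] attains it once nodes may skip intervals. The lower load of 3-Permutations is thus a provable benefit of the hop counter.

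Two questions remain. First, for $\alpha=o(1)$ in the range of Theorem 1, our bounds differ by a factor $O(\log^2(1/\alpha))$, which is at most $O((\log\log n)^2)$. Second, Definition 1 uses the same error probability for delivery and for load. We do not know whether the cubic bound persists if delivery is required w.h.p. but the load bound only with constant probability.

## Appendix

*Proof of Lemma 1.* Consider a tuple of $j$ nodes whose $f_B$-orbits contain $w$. Their paths to $w$ form a tree rooted at $w$. Hence $E[Z_B(w)^j]$ is the sum, over all tuples and all such trees, of the product of the edge weights.

Each tree can be described by a binary tree with $j$ labelled leaves and an additional root edge, in which each of the $2j-1$ edges carries a $B$-walk. Walks with no steps are allowed, which accounts for repeated nodes and multiple merges. There are $(2j-3)!!$ such binary trees, where $(-1)!!=1$.

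(a) Sum over the walks from the leaves towards the root. Each edge contributes a factor of at most $\chi_B$, which gives the bound on $\mu_j$. Since $(2j-3)!!\le2^jj!$ and $\chi_B\ge1$, we obtain $E[\exp(Z_B(w)/(4\chi_B^2))]\le2$. The tail bound follows from Markov's inequality.

(b) In a binary tree with $r$ leaves, descend into the larger subtree until at most $2r/3$ leaves remain. Their number $a$ is then at least $r/3$. Let $z\in V$ be the node at this point. The tree splits into two edge-disjoint parts. One joins these $a$ leaves to $z$, and the other joins $z$ and the remaining $r-a$ leaves to $w$.

There are $\binom ra$ choices of the leaves. For fixed $z$, the first part has total weight at most $\mu_a$. The second part, summed also over $z$, has total weight at most $\mu_{r-a+1}$. ∎

*Proof of Lemma 2.* By (1) and (2), every admissible $B$ satisfies

$$G_B(v,u)\le G_B(u,u)\le1+2\delta.\tag{7}$$

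We prove $\chi_B\le2L$ by induction on $|B|$, starting from $\chi_\emptyset=1$. Let $a\in B$ and $B'=B\setminus\{a\}$. Splitting walks at their first step from $a$ gives

$$h_B(u)\le h_{B'}(u)+h_{B'}(a)\,G_B(a,u)\le6L.$$

We now improve this estimate. The $B$-walks into $u$ that are paths have weight $E[Z_B(u)]$. By Cauchy–Schwarz, (2) and Lemma 1(a), this is at most $L+\sqrt{\delta\chi_B^3}$. The other $B$-walks into $u$ have weight at most

$$\sum_zh_B(z)\,(G_B(z,z)-1)\,G_B(z,u)\le2\delta\chi_B^2.$$

Since $\chi_B\le6k^3$, we get $\chi_B\le L+o(1)\le2L$.

Next we bound the moments by induction on $j$. For $j\le10$, Cauchy–Schwarz and Lemma 1(a) give $\mu_j\le L^j+\sqrt{\delta\mu_{2j}}\le2L^j$.

For $10<j\le k/5$, put $r=\lceil5j/4\rceil$. Then $2r/3+1<j$, so Lemma 1(b) and the induction hypothesis give $\mu_r\le4\cdot2^rL^{r+1}$. By Hölder's inequality and (2),

$$\mu_j\le L^j+\mu_r^{j/r}\delta^{1-j/r}\le L^j+4L(2L)^je^{-k/5}\le2L^j.\qquad∎$$

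*Proof of Lemma 3.* (a) Let $B_0$ consist of the $\lfloor\alpha n/2\rfloor$ nodes with the largest values of $h$. Since $\sum_vh(v)=nT$, every other node has $h(v)\le2T/\alpha$. Split these other nodes into at most $4/\alpha$ groups $C$ of size at most $\alpha n/2$.

A walk into $u$ is either a $B_0$-walk or has a last step that starts at some node $v\notin B_0$. By Lemma 2,

$$h(u)\le h_{B_0}(u)+\sum_C\sum_{v\in C}h(v)\,G_{B_0\cup C}(v,u)\le2L+\frac4\alpha\cdot\frac{2T}\alpha\cdot2L\le k^{11}.$$

(b) The weight in question is at most

$$\sum_y\sum_{y'\notin A(y)}G(z,y)\,G(y,y')\,G(y',u)\le T\theta\,h(u)\le k^{16}\theta.$$

(c) A closed walk at $u$ either jumps or stays in the admissible set $A(u)$. By (b) and (7), $G(u,u)-1\le k^{16}\theta+2\delta$. ∎
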